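\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Deterministic tensor completion with\\ a near-optimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{high-dimensional expander, tensor completion, max-quasinorm}

\begin{abstract}
We construct a deterministic pattern of $O(t^4(nr/\varepsilon)\log^5(tr/\varepsilon))$ entries from which every order-$t$ tensor of side $n$, rank $r$ and entries in $[-1,1]$ can be recovered with mean squared error $\varepsilon$. The best previous deterministic bound was $O_t(nr^{2(t-1)(3t-5)}\varepsilon^{-2(t-1)})$. Our bound also holds for max-quasinorm minimization, with the squared max-quasinorm in place of $r$, and for fixed $t$ it is optimal up to the logarithmic factor. For fixed $t$, $r$ and $\varepsilon$, both the pattern and a completion with this accuracy are computable in polynomial time. The proof rests on a mixing inequality for high-dimensional expanders, which reduces completion of the whole tensor to completion of subtensors of bounded size.
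\end{abstract}

\maketitle

\section{Introduction}

\subsection{Matrix and tensor completion}

Tensor completion asks for an estimate of a tensor $T\in\bigotimes_{k=1}^t\R^n$ from its entries on a small pattern $E\subseteq[n]^t$. In the deterministic version, one pattern is constructed without randomness and must serve every tensor of low complexity. Complexity is measured by the CP rank, or by one of two proxies studied by Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY}. These are the max-quasinorm and the sign nuclear (or atomic) norm,
\[
\|T\|_{\max}=\min_{T=U^{(1)}\circ\cdots\circ U^{(t)}}\prod_{k=1}^t\|U^{(k)}\|_{2,\infty},
\qquad
\|T\|_\pm=\min\Big\{\sum_j|\alpha_j| : T=\sum_j\alpha_jS_j\Big\},
\]
where the $S_j$ are rank-one tensors with entries $\pm1$.

For matrices, expander graphs give good deterministic patterns \cite{HSS,BJ}. Harris and Zhu \cite{HZ} extended this to tensors. Their pattern consists of the $nd^{t-1}$ walks with $t$ vertices in a $d$-regular graph whose second eigenvalue in absolute value is $\lambda$. They proved that the interpolant $\hat T$ of least max-quasinorm satisfies
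\begin{equation}\label{eq:HZ}
\frac1{n^t}\|\hat T-T\|_F^2\le 2^t(2t-3)K_G^{t-1}\,\frac\lambda d\,\|T\|_{\max}^2,
\end{equation}
with $K_G$ the Grothendieck constant. With the best expanders, this bound decays like $(n/|E|)^{1/(2t-2)}$. Harris, L\'opez, Read and Zhu \cite{HLRZ} obtained a better dependence on the rank, at the same rate of decay, by minimizing $\|\cdot\|_\pm$. To our knowledge theirs is the best deterministic result so far. Neither estimator is known to be computable in polynomial time when $t\ge3$.

Under uniformly random sampling, $O(n)$ entries suffice for bounded rank and fixed accuracy \cite{GPY}, but efficient algorithms are conjectured to need about $n^{3/2}$ when $t=3$ \cite{BM}. Adaptive or structured random sampling allows efficient recovery from nearly linearly many entries \cite{KS,HIKW}. Those results assume incoherence and hold with high probability for a given tensor.

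\subsection{Expanders and mixing}

The exponent $2t-2$ has two sources. Each step of the walk multiplies the number of samples by $d$, while the mixing error $\lambda/d$ is at best of order $d^{-1/2}$.

We avoid both losses by giving expansion a different job. A high-dimensional expander \cite{KO} provides $q$ partitions of $[n]$ into cells of bounded size. We show that the mean of a nonnegative tensor is at most a constant times a weighted mean over the boxes $B^t$, where $B$ runs over the cells, plus an error of order $2^{-\sqrt{q/(20t)}}$ times a factorization norm (Theorem~\ref{thm:mixing}). Polylogarithmically many partitions therefore suffice. Each box is small enough to be searched for a pattern that is as good as a random one.

Placing a constant-size random-like object inside an expander is a familiar step in constructions of lossless expanders \cite{CRVW}, including those based on high-dimensional expanders \cite{CRT,Gol}. Our mixing inequality combines the approximate Efron--Stein decomposition of Gur, Lifshitz and Liu \cite{GLL} with polynomial extrapolation in the style of Razborov's lower bound for set disjointness \cite{Raz}.

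\subsection{Main results}

We treat the three measures of complexity together by setting
\begin{equation}\label{eq:kappa}
\kappa(T)=\min\big\{\|T\|_{\max}^2,\ \|T\|_\pm^2,\ \rank(T)\,|T|_\infty^2\big\}.
\end{equation}
Throughout, $n,t,K\ge2$ are integers, $\ell=\lceil\log_2(tK)\rceil$, and $C$ denotes absolute constants. A pattern may list an entry several times. The size $|E|$ and sums over $E$ count multiplicity, so $|E|$ is an upper bound on the number of revealed entries.

\begin{theorem}\label{thm:main}
There is a function $f$ and a deterministic algorithm that constructs, in time $f(t,K)\,n^{O(1)}$, a pattern $E$ in $[n]^t$ with
\[
|E|=80\,t^4\ell^5Kn
\]
such that all tensors $T,T'\in\bigotimes_{k=1}^t\R^n$ satisfy
\begin{equation}\label{eq:main}
\frac1{n^t}\|T-T'\|_F^2\le\frac C{|E|}\sum_{e\in E}(T_e-T'_e)^2+\frac CK\max\{\kappa(T),\kappa(T')\}.
\end{equation}
In particular, if $\hat T$ minimizes $\|\cdot\|_{\max}$ subject to $\hat T_e=T_e$ for all $e\in E$, then
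\begin{equation}\label{eq:maxq}
\frac1{n^t}\|\hat T-T\|_F^2\le\frac CK\|T\|_{\max}^2,
\end{equation}
and likewise for $\|\cdot\|_\pm$. If the rank term is omitted from \eqref{eq:kappa}, the same statements hold for a pattern with $|E|=20\,t^2\ell^5Kn$.
\end{theorem}

So with this pattern the error of the estimator in \eqref{eq:HZ} decays like $n/|E|$, up to logarithms of $K$, at every order $t$. The pattern can also be decoded in time polynomial in the size of the tensor, even when the observations contain errors.

\begin{theorem}\label{thm:alg}
Let $E$ be the pattern of size $80\,t^4\ell^5Kn$ in Theorem~\ref{thm:main}. There is a deterministic algorithm that takes rational numbers $R>0$ and $(Z_e)_{e\in E}$ and returns $\hat T$ with the following property. For all $T$ and $\delta$ with $\kappa(T)\le R^2$ and $\frac1{|E|}\sum_{e\in E}(Z_e-T_e)^2\le\delta^2$,
\[
\frac1{n^t}\|\hat T-T\|_F^2\le C\Big(\delta^2+\frac{R^2}K\Big).
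\]
Its running time is $f(t,K)$ times a polynomial in $n^t$ and the input length.
\end{theorem}

We also record a simple strengthening of \eqref{eq:HZ} for the original pattern. Let $\|T\|_\flat$ be the largest matrix max-norm of the flattenings of $T$ that separate the first $k$ indices from the rest, $1\le k<t$. Minimizing this norm is a semidefinite program.

\begin{theorem}\label{thm:walk}
Let $E$ be the set of walks with $t$ vertices in a $d$-regular graph on $[n]$ with second eigenvalue (in absolute value) $\lambda$. If $\hat T$ minimizes $\|\cdot\|_\flat$ subject to $\hat T_e=T_e$ for all $e\in E$, then
\[
\frac1{n^t}\|\hat T-T\|_F^2\le4(t-1)\frac\lambda d\,\kappa(T).
\]
\end{theorem}

\subsection{Sample complexity}

Suppose $\rank(T)\le r$ and $|T|_\infty\le1$. The numbers of samples that guarantee mean squared error $\varepsilon\le1$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
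\begin{tabular}{lll}
\hline
 & order $t$ & order $3$\\
\hline
Harris and Zhu \cite{HZ} & $O_t\big(nr^{2(t-1)(t^2-t-1)}\varepsilon^{-2(t-1)}\big)$ & $nr^{20}/\varepsilon^4$\\
Harris et al.\ \cite{HLRZ} & $O_t\big(nr^{2(t-1)(3t-5)}\varepsilon^{-2(t-1)}\big)$ & $nr^{16}/\varepsilon^4$\\
Theorems \ref{thm:main} and \ref{thm:alg} & $O\big(t^4(nr/\varepsilon)\log^5(tr/\varepsilon)\big)$ & $(nr/\varepsilon)\log^5(3r/\varepsilon)$\\
\hline
\end{tabular}
\end{center}
For $\|T\|_{\max}\le1$ we need $O(t^2(n/\varepsilon)\log^5(t/\varepsilon))$ samples, where \eqref{eq:HZ} gives $2^{O(t^2)}n\varepsilon^{-2(t-1)}$. The powers of $n$, $r$ and $\varepsilon$ in our bounds cannot be lowered, and \eqref{eq:main} requires at least one logarithmic factor.

\begin{prop}\label{prop:lower}
Let $E$ be any pattern in $[n]^t$.
\begin{enumerate}
\item If $r/n\le\varepsilon\le1/2$ and $|E|<tnr/(12\varepsilon)$, then there are $T,T'$ of rank at most $r$, with entries in $\{0,\pm1\}$, that agree on $E$ and satisfy $n^{-t}\|T-T'\|_F^2\ge\varepsilon/2$. When $r=1$, both have max-quasinorm at most $1$.
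\item If $K\ge4$, $n\ge K\ln K$ and $|E|\le\frac18nK\ln K$, then some $T$ with $\|T\|_\pm\le1$ vanishes on $E$ and satisfies $n^{-t}\|T\|_F^2\ge1/(8K)$.
\end{enumerate}
\end{prop}

\subsection{Computational complexity}

The exhaustive searches give $f(t,K)=\exp\exp((t\ell)^{O(1)})$. The algorithms of Theorems~\ref{thm:main} and~\ref{thm:alg} thus run in polynomial time when order, rank and accuracy are fixed, but they are not practical. Theorem~\ref{thm:walk} involves no search.

A construction for Theorem~\ref{thm:main} in time polynomial in both $n$ and $K$ would settle a long-standing problem. Take $t=3$ and $K$ of order $n^2/\log^5n$, so that $|E|\le n^3/2$. Applying \eqref{eq:main} with $T'=0$ shows that the indicator tensor of the complement of $E$ has rank $\Omega(n^2/\log^5n)$. As far as we know, only linear lower bounds are available for the rank of explicit order-$3$ tensors; see \cite{AFT}.

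\subsection{Organization of the paper}

Section~\ref{sec:construction} describes the pattern, and Section~\ref{sec:mixing} proves the mixing inequality. Section~\ref{sec:complexity} collects facts about tensors with small $\kappa$. Theorems~\ref{thm:main} and~\ref{thm:walk} are proved in Section~\ref{sec:completion}, and Theorem~\ref{thm:alg} in Section~\ref{sec:algorithm}. Section~\ref{sec:discussion} lists open questions. Appendix~\ref{sec:appendix} proves the two lemmas of Section~\ref{sec:construction} and Proposition~\ref{prop:lower}.

\subsection{Notation}

For matrices $U^{(k)}$ with equally many columns, $U^{(1)}\circ\cdots\circ U^{(t)}$ has entry $\sum_j\prod_kU^{(k)}_{i_k,j}$ at $e=(i_1,\dots,i_t)$. The least possible number of columns is the rank. We write $\|U\|_{2,\infty}$ for the largest Euclidean norm of a row, $|T|_\infty$ for the largest absolute value of an entry, and $*$ for the entrywise product. An unmarked norm is the Euclidean or operator norm. For a probability measure $\nu$ on entries, $\E_\nu X=\sum_e\nu(e)X_e$ and $\|X\|_\nu^2=\E_\nu(X*X)$.

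\section{Construction of the sampling hypergraph}\label{sec:construction}

Fix an integer $L\ge2$ and put
\[
q=20tL^2,\qquad m=t\ell^3K.
\]
We take $L=2t\ell$, except for the last assertion of Theorem~\ref{thm:main}, where $L=\ell$.

\subsection{Cells from a high-dimensional expander}

Let $\pi$ be a probability measure on $[n]$, and let $x_1,\dots,x_q$ be labelings of $[n]$, that is, maps to finite sets. For $S\subseteq[q]$, let $P_S$ be the operator on $L^2(\pi)$ of conditional expectation given $x_S=(x_s)_{s\in S}$. If the labels were independent, we would have $P_SP_{S'}=P_{S\cap S'}$. The next lemma comes close to this with level sets of bounded size. It is proved in Appendix~\ref{app:labels}.

\begin{lemma}\label{lem:labels}
There is $D=2^{O(q^4)}$ such that, for every $n$, one can construct $\pi$ and $x_1,\dots,x_q$ in time $(Dn)^{O(1)}$ with the following properties.
\begin{enumerate}
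\item $\frac1{(1+1/t)n}\le\pi(i)\le\frac2n$ for all $i$.
\item Every level set of every $x_s$ has at most $D$ elements.
\item $\|P_SP_{S'}-P_{S\cap S'}\|\le16^{-q}/t$ for all $S,S'\subseteq[q]$.
\end{enumerate}
\end{lemma}

A \textbf{cell} of type $s$ is a nonempty level set $B$ of $x_s$. Cells of different types are regarded as distinct. The weights $w_B=|B|/(nq)$ sum to $1$.

For $S\subseteq[q]$, let $\mu_S$ be the law of $(i_1,\dots,i_t)$, where $i_1\sim\pi$ and then $i_2,\dots,i_t$ are drawn independently from $\pi$ conditioned on $x_S=x_S(i_1)$. Note that $\mu_\emptyset=\pi^{\otimes t}$. Let $\omega$ be the probability measure whose masses are proportional to $15$ at the point $2$ and to $8/j^2$ at the points $j^2$, $1\le j\le L$. These unnormalized masses sum to less than $30$.

\begin{definition}[cell measures]\label{def:cell}
Draw $y\sim\omega$, and form $S\subseteq[q]$ by including each element independently with probability $y/(4tL^2)$. Draw $e=(i_1,\dots,i_t)\sim\mu_S$. If $S\ne\emptyset$, choose $s\in S$ uniformly and \emph{select} the cell of type $s$ containing $i_1$. For a cell $B$, let $\nu_B$ be the law of $e$ given that $B$ is selected.
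\end{definition}

The measure $\nu_B$ is supported on $B^t$. By symmetry each type is chosen with probability at most $1/q$, and $i_1$ is independent of this choice. Hence
\begin{equation}\label{eq:select}
\mathbb P(B\text{ is selected})\le\pi(B)/q\le2w_B.
\end{equation}

\subsection{Sampling inside a cell}

For a cell $B$ and an integer $r\ge1$, let $\mathcal A_r(B)$ be the family of all sets
\[
\big\{e\in B^t:\ |X^{(j)}_e|>1\text{ for more than half of the }j\in[\ell]\big\},
\]
where $X^{(1)},\dots,X^{(\ell)}$ are tensors on $B^t$ of rank at most $r$. The following lemma is proved in Appendix~\ref{app:list} by a standard counting argument.

\begin{lemma}\label{lem:list}
For each cell $B$ there is a list $E_B$ of $m|B|$ points of $B^t$ whose empirical measure $\hat\nu_B$ satisfies
\begin{equation}\label{eq:list}
\nu_B(A)\le2\hat\nu_B(A)+\frac{Cr}{K\ell}\qquad\text{for all }r\ge1\text{ and }A\in\mathcal A_r(B).
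\end{equation}
Such a list can be found deterministically in time $\exp((DK)^{O(t)})$.
\end{lemma}

\begin{definition}[sampling hypergraph]
The pattern $E$ is the concatenation of the lists $E_B$ over all cells $B$.
\end{definition}

Thus $|E|=nqm$, which gives the two sizes in Theorem~\ref{thm:main}. There are at most $nq$ cells, so the construction time is as claimed. For every tensor $X$,
\begin{equation}\label{eq:average}
\sum_Bw_B\|X\|_{\hat\nu_B}^2=\frac1{|E|}\sum_{e\in E}X_e^2.
\end{equation}

\section{Expander mixing}\label{sec:mixing}

The error in our mixing inequality is measured by the \textbf{Haagerup norm}
\[
\|F\|_h=\inf\Big\{\prod_{k=1}^t\max_i\|W_k(i)\| :\ F_{i_1,\dots,i_t}=W_1(i_1)W_2(i_2)\cdots W_t(i_t)\Big\}.
\]
Here the $W_k(i)$ are real matrices of compatible sizes, the $W_1(i)$ being rows and the $W_t(i)$ columns.

\begin{theorem}\label{thm:mixing}
Every tensor $F$ with nonnegative entries satisfies
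\[
\frac1{n^t}\sum_{e\in[n]^t}F_e\le360\Big(\sum_Bw_B\,\E_{\nu_B}F+2^{-L}\|F\|_h\Big).
\]
\end{theorem}

The proof studies the polynomial
\[
\phi(\beta)=\sum_{S\subseteq[q]}\beta^{|S|}(1-\beta)^{q-|S|}\,\E_{\mu_S}F.
\]
Its value at $0$ is the mean of $F$ under $\pi^{\otimes t}$, while for $\beta\gg1/q$ almost all of the weight lies on measures supported in the boxes. We first bound $\phi$ on a disc whose radius does not depend on $q$.

\begin{lemma}\label{lem:disc}
For all complex $\beta$ with $|\beta|\le1/(2t)$, we have $|\phi(\beta)|\le2\|F\|_h$.
\end{lemma}

\begin{proof}
As in \cite{GLL}, define the self-adjoint operators $\Pi_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}P_S$, so that $P_S=\sum_{A\subseteq S}\Pi_A$. We have
\[
\sum_{S\subseteq A,\ S'\subseteq A'}(-1)^{|A\setminus S|+|A'\setminus S'|}P_{S\cap S'}=\mathbf 1\{A=A'\}\,\Pi_A.
\]
Indeed, if $s\in A\setminus A'$, the terms cancel in pairs on toggling $s$ in $S$, and symmetrically if $s\in A'\setminus A$. If $A=A'$, the sum over $S'$ cancels in the same way unless $S=A$. Lemma~\ref{lem:labels}(3) therefore gives
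\[
\big\|\Pi_A\Pi_{A'}-\mathbf 1\{A=A'\}\Pi_A\big\|\le4^{-q}/t.
\]
For complex numbers $\xi_1,\dots,\xi_q$ of modulus one, put $\xi^A=\prod_{s\in A}\xi_s$ and $Q_\xi=\sum_A\xi^A\Pi_A$. Summing over the $4^q$ pairs $(A,A')$ yields $\|Q_\xi^*Q_\xi-P_{[q]}\|\le1/t$. Hence
\begin{equation}\label{eq:Q}
\|Q_\xi\|^{t-1}\le(1+1/t)^{t/2}<2.
\end{equation}

Fix a factorization $F=W_1\cdots W_t$. An operator on $L^2(\pi)$ acts coordinatewise, with the same norm, on functions with values in a Euclidean space. So the multilinear form
\[
\Lambda(Q_1,\dots,Q_{t-1})=\E_\pi\big[W_1\,Q_1\big(W_2\,Q_2(\cdots W_{t-1}\,Q_{t-1}W_t)\big)\big],
\]
in which each $W_k$ acts by pointwise multiplication, satisfies
\begin{equation}\label{eq:Lambda}
|\Lambda(Q_1,\dots,Q_{t-1})|\le\prod_{k=1}^{t-1}\|Q_k\|\prod_{k=1}^t\max_i\|W_k(i)\|.
\end{equation}
Under $\mu_S$ the indices form a stationary Markov chain with transition operator $P_S$. Thus $\E_{\mu_S}F=\Lambda(P_S,\dots,P_S)$. Expanding each $P_S$ and summing over $S$ gives
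\begin{equation}\label{eq:phi}
\phi(\beta)=\sum_{A_1,\dots,A_{t-1}\subseteq[q]}\beta^{|A_1\cup\cdots\cup A_{t-1}|}\,\Lambda(\Pi_{A_1},\dots,\Pi_{A_{t-1}}).
\end{equation}

Now let $\xi_1,\dots,\xi_q$ be independent points of the unit circle, each with density
\[
z\mapsto1+2\operatorname{Re}\Big(\beta\sum_{j=1}^{t-1}\bar z^{\,j}\Big)
\]
with respect to the uniform probability measure. The density is nonnegative because $|\beta|\le1/(2t)$, and it gives $\E\,\xi_s^j=\beta$ for $1\le j\le t-1$. Consequently $\E\prod_k\xi^{A_k}=\beta^{|A_1\cup\cdots\cup A_{t-1}|}$, and \eqref{eq:phi} becomes
\[
\phi(\beta)=\E\,\Lambda(Q_\xi,\dots,Q_\xi).
\]
Apply \eqref{eq:Q} and \eqref{eq:Lambda}, and take the infimum over factorizations.
\end{proof}

The support of $\omega$ is taken from \v Spalek's dual polynomial for the OR function \cite{Spa}. We need the following version of his estimate.

\begin{lemma}\label{lem:extrapolate}
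Every polynomial $g$ of degree at most $L$ satisfies $|g(0)|\le30\,\E_{y\sim\omega}|g(y)|$.
\end{lemma}

\begin{proof}
Let $u(y)=(g(y)-g(2))/(y-2)$. The polynomial $u(x^2)$ has degree less than $2L$, so its $2L$-th finite difference vanishes:
\[
\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}u(j^2)=0.
\]
The central binomial coefficient is the largest, so $|u(0)|\le2\sum_{j=1}^L|u(j^2)|$. Since $g(0)=g(2)-2u(0)$ and $|j^2-2|\ge j^2/2$,
\[
|g(0)|\le|g(2)|+8\sum_{j=1}^L\frac{|g(j^2)|+|g(2)|}{j^2}\le15|g(2)|+\sum_{j=1}^L\frac8{j^2}|g(j^2)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $\psi(y)=\phi(y/(4tL^2))$, and let $g$ be its Taylor polynomial of degree $L$ at $0$. By Lemma~\ref{lem:disc}, $|\psi|\le2\|F\|_h$ on the disc of radius $2L^2$. Cauchy's estimates give $|\psi-g|\le2^{1-L}\|F\|_h$ on $[0,L^2]$. As $\psi\ge0$ on this interval, Lemma~\ref{lem:extrapolate} yields
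\[
\psi(0)=g(0)\le30\,\E_\omega\psi+60\cdot2^{-L}\|F\|_h.
\]
The quantity $\E_\omega\psi$ is the expectation of $F_e$ in Definition~\ref{def:cell}. There, $S=\emptyset$ has probability at most $\exp(-q/(4tL^2))=\exp(-5)<1/60$, and given this event $F_e$ has mean $\psi(0)$. By \eqref{eq:select},
\[
\E_\omega\psi\le\frac{\psi(0)}{60}+2\sum_Bw_B\,\E_{\nu_B}F.
\]
Combining the two displays, we get $\psi(0)\le120\big(\sum_Bw_B\,\E_{\nu_B}F+2^{-L}\|F\|_h\big)$. Finally, Lemma~\ref{lem:labels}(1) gives $n^{-t}\sum_eF_e\le(1+1/t)^t\psi(0)\le3\psi(0)$.
\end{proof}

\section{Tensor complexity}\label{sec:complexity}

It follows from the definitions that $\kappa(cT)=c^2\kappa(T)$, that $|T|_\infty^2\le\kappa(T)$, and that $\kappa$ does not increase on passing to a subtensor.

\subsection{Haagerup norm}

Because of the factor $2^{-L}$ in Theorem~\ref{thm:mixing}, crude bounds on $\|\cdot\|_h$ are enough.

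\begin{lemma}\label{lem:haagerup}
For all tensors $T,T'$ of order $t$:
\begin{enumerate}
\item $\|T+T'\|_h\le\|T\|_h+\|T'\|_h$ and $\|T*T\|_h\le\|T\|_h^2$.
\item $\|T\|_h\le\min\{\|T\|_{\max},\ \|T\|_\pm,\ \rank(T)^{t-1}|T|_\infty\}$.
\item If $\kappa(T)\le1$, then some $\tilde T\in\{T,0\}$ has $\|\tilde T\|_h\le K^{t-1}$ and $|T-\tilde T|_\infty^2\le1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take factorizations with values $a$ and $a'$. Rescale them so that the middle factors are contractions and the end factors have norm at most $\sqrt a$ and $\sqrt{a'}$, respectively. Concatenating the end factors and taking direct sums of the middle ones gives a factorization of $T+T'$ with value at most $a+a'$. For $T*T$, use the factors $W_k(i)\otimes W_k(i)$.

(2) Given $T=U^{(1)}\circ\cdots\circ U^{(t)}$, write the $i$-th row of $U^{(k)}$ as a row if $k=1$, as a column if $k=t$, and as a diagonal matrix otherwise. This shows $\|T\|_h\le\|T\|_{\max}$. An outer product of vectors with entries in $[-1,1]$ has Haagerup norm at most $1$, so $\|T\|_h\le\|T\|_\pm$ by (1).

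For the third bound, the slices of $T$ obtained by fixing the $k$-th index span a space of dimension at most $\rank(T)$. Among them choose a basis of maximal volume, indexed by $J_k$. By Cramer's rule, slice $i$ is a combination of these with coefficients $c^{(k)}_{i,j}\in[-1,1]$. Doing this for $k=1,\dots,t-1$ gives
\[
T_{i_1,\dots,i_t}=\sum_{j_1\in J_1,\dots,j_{t-1}\in J_{t-1}}c^{(1)}_{i_1,j_1}\cdots c^{(t-1)}_{i_{t-1},j_{t-1}}\,T_{j_1,\dots,j_{t-1},i_t}.
\]
There are at most $\rank(T)^{t-1}$ terms, each of Haagerup norm at most $|T|_\infty$.

(3) By (2), $\tilde T=T$ works unless $\rank(T)>K$ and $\rank(T)|T|_\infty^2\le1$. In that case $\tilde T=0$ works.
\end{proof}

\subsection{Random low-rank approximation}

The next lemma uses Maurey's empirical method and a random sign estimator of the kind introduced in \cite{AMS}. Its constant does not depend on $t$, which lets us avoid the factor $K_G^{t-1}$.

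\begin{lemma}\label{lem:sketch}
If $\kappa(T)\le1$, then for every integer $r\ge1$ there is a random tensor $X$ of rank at most $r$ such that $\E(X_e-T_e)^2\le3/r$ for all $e$.
\end{lemma}

\begin{proof}
Suppose first that $\rank(T)|T|_\infty^2\le1$. Take $X=T$ if $\rank(T)\le r$, and $X=0$ otherwise.

In the other two cases it suffices to find a random tensor $Y$ of rank at most one with $\E Y=T$ and $\E Y_e^2\le3$, and to average $r$ independent copies. If $\|T\|_\pm\le1$, then $T$ is a convex combination of rank-one sign tensors, which provides $Y$.

Now let $T=U^{(1)}\circ\cdots\circ U^{(t)}$, with all rows of norm at most $1$. Independently for each column $j$, draw $(\sigma^{(1)}_j,\dots,\sigma^{(t)}_j)$ uniformly from the sign vectors with product $1$. For sets of columns $J_1,\dots,J_t$, the expectation of $\prod_k\prod_{j\in J_k}\sigma^{(k)}_j$ is $1$ if $J_1=\cdots=J_t$, and $0$ otherwise. Put
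\[
Y=(U^{(1)}\sigma^{(1)})\circ\cdots\circ(U^{(t)}\sigma^{(t)}).
\]
Then $\E Y=T$. Fix $e=(i_1,\dots,i_t)$ and let $u^{(k)}$ be row $i_k$ of $U^{(k)}$. We have $\langle u,\sigma\rangle^2=\|u\|^2+\sum_{j<j'}2u_ju_{j'}\sigma_j\sigma_{j'}$, and $|2u_ju_{j'}|\le1$ when $\|u\|\le1$. Therefore
\[
\E Y_e^2=\prod_k\|u^{(k)}\|^2+\sum_{j<j'}\prod_k2u^{(k)}_ju^{(k)}_{j'}
\le1+4\sum_{j<j'}\big|u^{(1)}_ju^{(2)}_ju^{(1)}_{j'}u^{(2)}_{j'}\big|
\le1+2\Big(\sum_j\big|u^{(1)}_ju^{(2)}_j\big|\Big)^2\le3.\qedhere
\]
\end{proof}

\section{Tensor completion}\label{sec:completion}

\subsection{Completion inside a cell}

We first prove the analogue of \eqref{eq:main} in one box. Bounds of this form for random samples are known in learning theory as optimistic rates \cite{SST}.

\begin{lemma}\label{lem:local}
If $T,T'$ are tensors on $B^t$ with $\kappa(T),\kappa(T')\le1$, then
\[
\|T-T'\|_{\nu_B}^2\le36\|T-T'\|_{\hat\nu_B}^2+C/K.
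\]
\end{lemma}

\begin{proof}
Let $\Delta=T-T'$, so that $|\Delta|_\infty\le2$, and fix $\theta\in(0,1]$. Apply Lemma~\ref{lem:sketch} to $T$ and $T'$ with $r=\lceil192/\theta^2\rceil$ and subtract. This gives a random tensor $X$ of rank at most $2r$ with $\E(X_e-\Delta_e)^2\le12/r$. Hence $\mathbb P(|X_e-\Delta_e|>\theta)\le1/16$ for each $e$. Take $\ell$ independent copies $X^{(j)}$, and let
\[
A=\big\{e\in B^t:\ |X^{(j)}_e|>2\theta\text{ for more than half of the }j\big\}\in\mathcal A_{2r}(B).
\]
For each $e$, more than half of the copies are within $\theta$ of $\Delta_e$, except with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}\le1/K\le1/2$. So $\mathbb P(e\in A)\ge1/2$ if $|\Delta_e|>3\theta$, and $\mathbb P(e\in A)\le1/K$ if $|\Delta_e|\le\theta$. Taking expectations in \eqref{eq:list}, we obtain
\[
\nu_B(|\Delta|>3\theta)\le4\hat\nu_B(|\Delta|>\theta)+\frac4K+\frac C{K\ell\theta^2}.
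\]
It follows that
\[
\|\Delta\|_{\nu_B}^2\le\frac9K+\int_{K^{-1/2}}^118\theta\,\nu_B(|\Delta|>3\theta)\,d\theta
\le36\|\Delta\|_{\hat\nu_B}^2+\frac{45}K+\frac{C\ln K}{K\ell}.
\]
Since $\ln K\le\ell$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

With $L=2t\ell$ we have $2^{-L}\le K^{-2t}$. Theorem~\ref{thm:mixing} for $F=X*X$, together with Lemma~\ref{lem:haagerup}(1), gives
\begin{equation}\label{eq:global}
\frac1{n^t}\|X\|_F^2\le360\Big(\sum_Bw_B\|X\|_{\nu_B}^2+\frac4K\Big)\qquad\text{whenever }\|X\|_h\le2K^{t-1}.
\end{equation}
By homogeneity, it suffices to prove \eqref{eq:main} when $\max\{\kappa(T),\kappa(T')\}=1$. Take $\tilde T,\tilde T'$ from Lemma~\ref{lem:haagerup}(3). Then \eqref{eq:global} applies to $X=\tilde T-\tilde T'$, which differs from $T-T'$ by at most $2/\sqrt K$ in each entry. Hence
\[
\frac1{n^t}\|T-T'\|_F^2\le C\sum_Bw_B\|T-T'\|_{\nu_B}^2+\frac CK.
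\]
Now apply Lemma~\ref{lem:local} to the restrictions of $T$ and $T'$ to each box, and use \eqref{eq:average}. This proves \eqref{eq:main}.

For \eqref{eq:maxq}, the tensor $T$ is feasible, so $\kappa(T)$ and $\kappa(\hat T)$ are both at most $\|T\|_{\max}^2$, and the sum over $E$ vanishes. The same argument applies to $\|\cdot\|_\pm$.

If the rank term is omitted from \eqref{eq:kappa}, then $\|T-T'\|_h\le2$ by Lemma~\ref{lem:haagerup}. The inequality in \eqref{eq:global} then holds for $X=T-T'$ already with $L=\ell$, and the rest of the proof is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:walk}}

Let $\rho_k$ be the law of $(i_1,\dots,i_t)$ when $(i_1,\dots,i_k)$ is a uniformly random walk and the remaining indices are independent and uniform. Then $\rho_1$ is uniform on $[n]^t$ and $\rho_t$ is uniform on $E$. For a tensor $F$ and $k<t$, write
\[
F_e=\langle u(i_1,\dots,i_k),v(i_{k+1},\dots,i_t)\rangle,\qquad\|u\|\le\|F\|_\flat,\quad\|v\|\le1.
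\]
Let $\bar u(i)$ be the average of $u$ over walks ending at $i$, and let $\bar v(i)$ be the uniform average of $v(i,\cdot)$. Both $\E_{\rho_{k+1}}F$ and $\E_{\rho_k}F$ are averages of $\langle\bar u(i),\bar v(i')\rangle$, over adjacent pairs and over all pairs, respectively. The eigenvalue bound in each coordinate and the Cauchy--Schwarz inequality show that they differ by at most $(\lambda/d)\|F\|_\flat$. Hence
\[
|\E_{\rho_1}F-\E_{\rho_t}F|\le(t-1)\frac\lambda d\|F\|_\flat.
\]
Take $F=(\hat T-T)*(\hat T-T)$, which vanishes on $E$. Tensoring factorizations gives $\|F\|_\flat\le\|\hat T-T\|_\flat^2\le4\|T\|_\flat^2$.

It remains to see that $\|T\|_\flat^2\le\kappa(T)$. Splitting a product $W_1\cdots W_t$ after its $k$-th factor shows $\|T\|_\flat\le\|T\|_h\le\min\{\|T\|_{\max},\|T\|_\pm\}$. Also, each flattening $M$ has rank at most $\rank(T)$, and $\|M\|_{\max}\le\sqrt{\rank(M)}\,|M|_\infty$ by \cite{LMSS}.\qed

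\section{A polynomial-time completion algorithm}\label{sec:algorithm}

We now prove Theorem~\ref{thm:alg}. After dividing the data by $R$, we may assume $R=1$.

\subsection{The algorithm}

For a cell $B$, let $\mathcal N_B$ be the finite set of tensors $Y$ on $B^t$, with entries in $K^{-1}\mathbb Z\cap[-1,1]$, such that $|Y-T'|_\infty\le1/K$ for some $T'$ with $\kappa(T')\le1$.
\begin{enumerate}
\item For each cell $B$, choose $Y_B\in\mathcal N_B$ minimizing $\|Y_B-Z\|_{\hat\nu_B}$.
\item Return a tensor $\hat T$ in the convex set $\{X:\|X\|_h\le K^{t-1}\}$ that minimizes
\[
\Psi(X)=\sum_Bw_B\|X-Y_B\|_{\nu_B}^2
\]
over this set, up to an additive error $1/K$.
\end{enumerate}

\subsection{Error bound}

Put $\delta_B=\|Z-T\|_{\hat\nu_B}$, so that $\sum_Bw_B\delta_B^2\le\delta^2$ by \eqref{eq:average}. Rounding the restriction of $T$ to $B^t$ gives a member of $\mathcal N_B$. Hence $\|Y_B-Z\|_{\hat\nu_B}\le\delta_B+1/K$. If $T'$ witnesses that $Y_B\in\mathcal N_B$, then $\|T'-T\|_{\hat\nu_B}\le2\delta_B+2/K$. Lemma~\ref{lem:local} now gives $\|Y_B-T\|_{\nu_B}^2\le C(\delta_B^2+1/K)$.

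The tensor $\tilde T$ of Lemma~\ref{lem:haagerup}(3) is feasible in step (2). By the last bound, $\Psi(\tilde T)\le C(\delta^2+1/K)$. Therefore
\[
\sum_Bw_B\|\hat T-\tilde T\|_{\nu_B}^2\le2\Psi(\hat T)+2\Psi(\tilde T)\le C(\delta^2+1/K).
\]
Apply \eqref{eq:global} to $\hat T-\tilde T$ and use $|T-\tilde T|_\infty^2\le1/K$. This gives the stated error bound.

\subsection{Running time}

For step (1), we claim that the condition $\kappa(T')\le1$ on $B^t$ is an existential formula over the reals of size $D^{O(t)}$. The rank is at most $D^t$. By Carath\'eodory's theorem, $D^t+1$ sign tensors suffice for $\|\cdot\|_\pm$. For $\|\cdot\|_{\max}$, associate with the $j$-th columns $u^{(1)}_j,\dots,u^{(t)}_j$ of a factorization the vector
\[
\big(u^{(1)}_j\circ\cdots\circ u^{(t)}_j,\ u^{(1)}_j*u^{(1)}_j,\ u^{(2)}_j*u^{(2)}_j\big).
\]
The sum of these vectors is a combination of at most $D^t+2D$ of them, with coefficients $c_j\ge0$. Keep only those columns, and multiply $u^{(1)}_j$ and $u^{(2)}_j$ by $\sqrt{c_j}$. The tensor is unchanged and no row norm grows, which proves the claim. Existential sentences over the reals are decidable in time exponential in a polynomial of their length \cite{Ren}. So $\mathcal N_B$ can be listed in time $\exp((DK)^{O(t)})$.

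Step (2) has semidefinite constraints, by a Gram matrix argument like that of Gribling and Laurent \cite{GL}. We have $\|X\|_h\le a$ if and only if there are positive semidefinite matrices $G_k$ indexed by $[n]^k$, $1\le k<t$, such that, with $G_0=a^2$,
\begin{equation}\label{eq:sdp}
G_k[i]\preceq G_{k-1}\quad(1\le k<t),\qquad
\begin{pmatrix}G_{t-1}&X_{\cdot,i}\\X_{\cdot,i}^\top&1\end{pmatrix}\succeq0
\qquad\text{for all }i\in[n].
\end{equation}
Here $G_k[i]$ is the principal submatrix on the tuples ending in $i$, and $X_{\cdot,i}$ is the vector of entries with last index $i$.

Indeed, if $X=aW_1\cdots W_t$ with contractions $W_k(i)$, let $G_k$ be the Gram matrix of the rows $aW_1(i_1)\cdots W_k(i_k)$. By compactness of the solution set, this also covers the infimum in the definition of $\|X\|_h$. Conversely, realize each $G_k$ as the Gram matrix of rows $v_{i_1,\dots,i_k}$, with $v_\emptyset=a$, and put $v_{i_1,\dots,i_t}=X_{i_1,\dots,i_t}$. Then \eqref{eq:sdp} says that, for each $k\le t$ and $i$, the map $v_{i_1,\dots,i_{k-1}}\mapsto v_{i_1,\dots,i_{k-1},i}$ extends to a linear contraction $W_k(i)$.

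For $a=K^{t-1}$, the system has $n^{O(t)}$ variables, each bounded by $a^2$. At $X=0$, $G_k=2^{-k}I$, every matrix inequality holds with margin at least $2^{-t}$. The ellipsoid method \cite{GLS} therefore finds a feasible point minimizing the convex quadratic $\Psi$ to within $1/K$ in polynomial time. This completes the proof of Theorem~\ref{thm:alg}.\qed

\section{Discussion}\label{sec:discussion}

For fixed order, the number of samples needed for deterministic completion of bounded rank-$r$ tensors is $nr/\varepsilon$ up to a power of $\log(r/\varepsilon)$, throughout the range $r/n\le\varepsilon\le c$ for a small constant $c$. No incoherence or conditioning assumption is needed.

Three questions remain. The power of $\log K$ required for \eqref{eq:main} lies between $1$ and $5$. The dependence on the order is $t^4$ for rank and $t^2$ for the max-quasinorm, against a lower bound linear in $t$. Finally, it would be useful to replace the searches inside the cells by explicit patterns with fast decoders when $K$ is small compared with $n$, where rank lower bounds present no obstacle.

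\appendix

\section{Supplemental proofs}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

In a pure $q$-partite simplicial complex, every top face has one vertex of each of $q$ types. The \emph{link graph} of a face $\tau$ with $|\tau|\le q-2$ is the weighted graph whose random edge is obtained by choosing a uniform top face containing $\tau$, and then a uniform pair of its vertices outside $\tau$. We use the coset complexes of Kaufman and Oppenheim.

\begin{theorem}[{\cite[Theorem 1.4]{KO}; \cite[Section 4 and Theorem 5.7]{HS}}]
Let $k\ge q\ge3$, and let $p>(q-2)^2$ be prime. The group $\mathrm{SL}_q(\F_p[z]/(z^k))$ has subgroups $H_1,\dots,H_q$, generated by explicit elementary matrices, of order $p^{O(q^3)}$ and with trivial intersection, for which the following holds. In the $q$-partite complex with top faces $\{gH_1,\dots,gH_q\}$, the random walk on every link graph has second largest eigenvalue at most $\lambda_0=1/(\sqrt p-q+2)$.
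\end{theorem}

The number of top faces is the order of the group, $N_k=p^{(q^2-1)(k-1)}|\mathrm{SL}_q(\F_p)|$, and the complex can be listed in time polynomial in $N_k$. Since $t\le q$, we can choose a prime $p=2^{O(q)}$ with $0<q^3\lambda_0\le16^{-q}/t$.

If $n<tN_q=2^{O(q^4)}$, take $\pi$ uniform and all labelings constant. Then all $P_S$ coincide and the lemma holds. Otherwise let $N$ be the largest $N_k$ with $tN_k\le n$, so that $n/N<tp^{q^2}$. Map $[n]$ onto the top faces with fibers of size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. Let $\pi$ spread mass $1/N$ evenly over each fiber, and let $x_s(i)$ be the vertex of type $s$ in the face assigned to $i$. Then $1/(n+N)\le\pi(i)\le1/(n-N)$, which gives (1). A level set has at most $p^{O(q^3)}\lceil n/N\rceil=2^{O(q^4)}$ elements, which gives (2).

Property (3) is a known consequence of link expansion \cite{DD,GLL}, and we include the argument. Let $A\subseteq[q]$, let $s,s'\notin A$ be distinct, and put $a=q-|A|$. Condition on a value $\tau$ of $x_A$, and let $u(x_s)$ and $v(x_{s'})$ be real functions with conditional mean $0$ and variance $1$. On the link graph of $\tau$, consider the function equal to $u$ on type $s$, to $v$ on type $s'$, and to $0$ elsewhere. It has mean $0$ and squared norm $2/a$, and the quadratic form of the walk takes the value $2\E[uv\mid\tau]/(a(a-1))$ on it. Hence $\E[uv\mid\tau]\le q\lambda_0$. Averaging over $\tau$ with the Cauchy--Schwarz inequality gives
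\[
\|P_{A\cup\{s\}}P_{A\cup\{s'\}}-P_A\|=\|(P_{A\cup\{s\}}-P_A)(P_{A\cup\{s'\}}-P_A)\|\le q\lambda_0.
\]

Now let $b=|S\setminus S'|$, $b'=|S'\setminus S|$ and $A=S\cap S'$. We show by induction on $b+b'$ that $\|P_SP_{S'}-P_A\|\le bb'q\lambda_0$. If $bb'=0$, the projections are nested and the difference is zero. The case $b=b'=1$ was just proved. Otherwise, taking adjoints if necessary, assume $b\ge2$ and pick $s\in S\setminus S'$. Then
\[
P_SP_{S'}-P_A=(P_SP_{S'\cup\{s\}}-P_{A\cup\{s\}})P_{S'}+(P_{A\cup\{s\}}P_{S'}-P_A).
\]
By induction the two terms have norms at most $(b-1)b'q\lambda_0$ and $b'q\lambda_0$. Since $bb'\le q^2$, property (3) follows.\qed

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}

We use two classical results.
\begin{itemize}
\item \emph{Sign patterns} \cite[Theorem 6.2.1]{Mat}. If $M\ge v\ge2$, then $M$ real polynomials of degree at most $k$ in $v$ variables have at most $(50kM/v)^v$ sign patterns.
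\item \emph{Relative deviations} (Vapnik and Chervonenkis; see \cite[Theorem 5.1]{BBL}). Suppose that a family $\mathcal A$ cuts out at most $\Gamma$ subsets of any $2M$ points. Let $\hat\nu$ be the empirical measure of $M$ independent draws from $\nu$, and let $\alpha>0$. With probability at least $1-4\Gamma\exp(-M\alpha/4)$, every $A\in\mathcal A$ satisfies $\nu(A)-\hat\nu(A)\le\sqrt{\alpha\nu(A)}$, and hence $\nu(A)\le2\hat\nu(A)+\alpha$.
\end{itemize}

Let $b=|B|$ and $\eta=8t\ell\ln(200m)/m$. Since $m=t\ell^3K$, we have $\eta\le C/(K\ell)$. We prove \eqref{eq:list} with last term $r\eta$. This is trivial if $tr>m$, because then $r\eta>1$.

Suppose $tr\le m$. For a tensor $X$ of rank at most $r$, each $X_e^2-1$ is a polynomial of degree $2t$ in the $tbr$ entries of the factors. So the sets $\{e:|X_e|>1\}$ cut out at most $(200m)^{tbr}$ subsets of any $2mb$ points, and $\mathcal A_r(B)$ cuts out at most $\Gamma=(200m)^{tbr\ell}$. Draw $M=mb$ points from $\nu_B$ and take $\alpha=r\eta$. The failure probability is at most $4/\Gamma\le4\cdot200^{-r}$. The sum over $r$ is less than $1$, so a suitable list exists.

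To find one, compute the rational measure $\nu_B$ from Definition~\ref{def:cell}. It depends only on the labels and the ratios $\pi(i)/\pi(i')$ within $B$. For each $r\le m$ and each subset of $B^t$, decide whether the subset equals $\{e:|X_e|>1\}$ for some $X$ of rank at most $r$. This is an existential sentence over the reals of length $(DK)^{O(t)}$, so \cite{Ren} applies. Form the families $\mathcal A_r(B)$ and test all lists of length $mb$, with a rational constant $C$ in \eqref{eq:list}. The total time is $\exp((DK)^{O(t)})$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Call $i\in[n]$ \emph{light} if at most $2|E|/n$ members of $E$ have first index $i$. At least $n/2$ indices are light.

(1) Choose disjoint sets $A_1,\dots,A_r$ of light indices, each of size $\lfloor\varepsilon n/r\rfloor\ge\varepsilon n/(2r)$. For $y=(i_2,\dots,i_t)$, let $\chi_y\in(\F_2^n)^{t-1}$ be the concatenation of the corresponding standard basis vectors. Let $V_j$ be the span of the $\chi_y$ for which $(i,y)\in E$ for some $i\in A_j$. Then
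\[
\dim V_j\le2\varepsilon|E|/r<tn/6\le(t-1)\lfloor n/2\rfloor.
\]
Suppose that more than half of all $y$ had $\chi_y\in V_j$. In each of the $t-1$ coordinate directions, some line would contain more than $n/2$ such points. Their differences would give $\lfloor n/2\rfloor$ independent vectors of $V_j$ supported in the corresponding block, contradicting the dimension bound.

So at least half of the $\chi_y$ lie outside $V_j$. Averaging over $u\in V_j^\perp$ gives a $u$ for which the rank-one sign tensor $S_j(y)=(-1)^{\langle u,\chi_y\rangle}$ equals $-1$ on at least a quarter of its entries. Let $J$ be the all-ones tensor of order $t-1$, and put $T=\sum_j1_{A_j}\circ S_j$ and $T'=\sum_j1_{A_j}\circ J$. These agree on $E$, and $n^{-t}\|T-T'\|_F^2\ge\frac\varepsilon2\cdot\frac14\cdot4=\frac\varepsilon2$.

(2) Color $[n]$ by a uniformly random map $c:[n]\to[K]$. For light $i$, let $N(i)$ be the set of second indices of members of $E$ with first index $i$. Then $|N(i)|\le\frac14K\ln K\le n/2$. The number of colors absent from $N(i)$ has mean at least $K\exp(-2|N(i)|/K)\ge\sqrt K\ge2$. Its variance is at most its mean, because the absences of two colors are negatively correlated. By Chebyshev's inequality, some color is absent with probability at least $1/2$.

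Let $c'(i)$ be the first absent color, and put $c'(i)=0$ if there is none or if $i$ is not light. The tensor $T_e=\mathbf 1\{c'(i_1)=c(i_2)\}$ vanishes on $E$. It equals $\E\,\sigma_{c'(i_1)}\sigma_{c(i_2)}$ for independent uniform signs $\sigma_0,\dots,\sigma_K$, so $\|T\|_\pm\le1$. The colors outside $N(i)$ are independent of $c'(i)$. Therefore the expectation of $n^{-t}\|T\|_F^2$ over $c$ is at least $\frac12\cdot\frac12\cdot\frac1{2K}$, and some coloring attains this value.\qed

\end{document}
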